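# THE QUANTUM QUERY COMPLEXITY OF PREDICTION WITH GAUSSIAN RADIAL BASIS FUNCTION NETWORKS

Claude

*Autonomous unpublished manuscript*

Consider a Gaussian radial basis function (RBF) network whose centers are its $M$ training samples, whose labels lie in $[-1,1]$, and whose matrix has condition number at most $\kappa$. We ask how many quantum queries to the unsorted samples are needed to compute one prediction to additive error $\epsilon$, where $\kappa\ge2$ and $\epsilon\le1/3$. In each fixed dimension $N$ the answer is $\Theta(\min\{M,\sqrt M\,[\log\kappa\,\log(\kappa/\epsilon)]^{N/2}\})$. The polylogarithmic dependence on $\kappa$ comes from a sharp, dimension-free decay estimate for the inverse of a Gaussian kernel matrix. If the dimension is unrestricted and $\kappa$ is fixed, the answer is $\Theta(\min\{M,M^{3/4}/\sqrt\epsilon\})$, and the lower bound already holds in dimension $O(\log^3M)$. This second upper bound counts queries only, and it is obtained from coherent states of the trained network itself. A classical computer needs $\Theta(M)$ queries in both cases.

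Keywords: quantum query complexity, quantum machine learning, radial basis function network

## 1 Introduction

### 1.1 Backgrounds

Quantum algorithms for kernel methods usually have two stages. A linear solver such as the HHL algorithm [2] prepares the quantum state of the weight vector $w$, and a prediction $f(x)$ is then read from an overlap with this state. Shao [1] proposed this scheme for RBF networks and concluded that the weight state is sufficient for later predictions. Related algorithms appear in [3, 4].

The second stage is expensive. The overlap estimated in [1, section 2.2] equals $f(x)/(\sqrt M\|w\|)$. For a well-conditioned network with labels $\pm1$, the norm $\|w\|$ is of order $\sqrt M$. Amplitude estimation therefore takes order $M$ rounds to reach constant error, whatever the cost of training.

Newer solvers do not remove this difficulty. The optimal cost of solving an $s$-sparse system is now known to be $\Theta(\kappa\sqrt s\log(1/\epsilon))$ [5, 6], and the factor $\kappa$ is necessary even for positive definite matrices [7]. With $s=M$, one weight state costs $O(\kappa\sqrt M)$ queries. Even with a normalized feature state, the overlap must be estimated to precision about $\epsilon/\sqrt M$. The total is again no better than reading all the samples.

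Lowe, Kim and Bondesan [8] showed that, for i.i.d. data, the growth of $\kappa$ removes the exponential speedup from several algorithms of this kind. Gil-Fuster et al. [9] determined the cost of evaluating a quantum kernel model whose weights are already known. Neither result determines the cost of the whole task, from the samples to a prediction. We study this cost for networks whose centers are the samples, called type I in [1].

### 1.2 Radial basis function networks

After rescaling the width, the Gaussian kernel is $k(x,y)=\exp(-\|x-y\|^2/2)$. A *training set* consists of distinct points $x_1,\dots,x_M\in\mathbf R^N$ with labels $r_1,\dots,r_M\in[-1,1]$. Given a test point $x$, put

$$A=(k(x_i,x_j))_{i,j},\qquad \varphi(x)=(k(x_i,x))_i,\qquad w=A^{-1}r,\qquad u=A^{-1}\varphi(x).$$

The prediction is

$$f(x)=w\cdot\varphi(x)=u\cdot r. \tag{1.1}$$

We call $u_i$ the *influence* of sample $i$. We assume that $\|A\|\|A^{-1}\|\le\kappa$. This property passes to subsets of the training set. Since $A$ has unit diagonal, it implies $\kappa^{-1}I\preceq A\preceq\kappa I$.

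As in [1], we use the coherent states

$$\psi_x=e^{-\|x\|^2/2}\sum_{\nu\in\mathbf Z_{\ge0}^N}\frac{x^\nu}{\sqrt{\nu!}}\,|\nu\rangle,\qquad \langle\psi_x,\psi_y\rangle=k(x,y). \tag{1.2}$$

We identify the network with the vector $f=\sum_iw_i\psi_{x_i}$, so that $f(y)=\langle f,\psi_y\rangle$. The vector $g=\sum_iu_i\psi_{x_i}$ is the orthogonal projection of $\psi_x$ onto the span of the $\psi_{x_i}$. From $\|f\|^2=r^TA^{-1}r$ and $u^TAu=\|g\|^2\le1$ we obtain

$$f(x)=\langle f,g\rangle,\qquad \|f\|\le\sqrt{\kappa M},\qquad \|w\|\le\kappa\sqrt M,\qquad \|u\|\le\sqrt\kappa. \tag{1.3}$$

A *query* is the map $|i\rangle|z\rangle\mapsto|i\rangle|z\oplus(x_i,r_i)\rangle$. The samples belong to a known finite alphabet, such as fixed-point numbers. They are stored in arbitrary order, with no further data structure. Two queries produce the norm $\|x_i\|$ and the state $|x_i\rangle$ used in [1].

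Let $Q=Q(M,N,\kappa,\epsilon)$ be the number of queries needed to output $f(x)$ within $\epsilon$ with probability $2/3$, in the worst case over alphabets and test points. Throughout, $\kappa\ge2$ and $0<\epsilon\le1/3$.

### 1.3 Results and basic idea of the proofs

For fixed $N$, theorem 1 determines the dependence on all three remaining parameters:

$$Q=\Theta\Big(\min\big\{M,\ \sqrt M\,[\ln\kappa\,\ln(\kappa/\epsilon)]^{N/2}\big\}\Big). \tag{1.4}$$

The main step is to show that influences decay exponentially on the length scale $\sqrt{\log\kappa}$, in every dimension and for every arrangement of the points. The general estimate for banded positive definite matrices [10] gives a scale proportional to $\sqrt\kappa$. Exponential decay for Gaussian matrices on separated sequences in $\mathbf R$ appears in [11]. We use the conjugation of Combes and Thomas [12], but estimate the conjugated matrix through its Fourier representation. The algorithm finds the few samples near $x$ by Grover search and trains on them classically.

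In high dimension almost all samples can matter at once. Theorems 2 and 3 give

$$\Omega\big(\min\{M,\ \kappa^{1/4}M^{3/4}\epsilon^{-1/2}\}\big)\ \le\ Q\ \le\ O\big(\kappa^{3/4}M^{3/4}\epsilon^{-1/2}\big), \tag{1.5}$$

where the upper bound holds for all $N$ and the lower bound for $N\ge C\log^3M$, with $C$ an absolute constant. We know of no earlier query bound that is sublinear in $M$ in unrestricted dimension.

For the upper bound we apply the map (1.2) a second time, to the vectors $f$ and $g$. The resulting states give a solution of the dual adversary program (see appendix A). Large amplitudes are expensive to set up but make the comparison of two predictions cheap, and balancing the two costs gives the exponent $3/4$. A similar balance, with a stored set of inputs in place of a coherent state, underlies the distinctness algorithms of Ambainis [13] and Belovs [14].

Both lower bounds come from training sets in which many samples are individually indispensable.

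## 2 Prediction in fixed dimension

### 2.1 Decay of the influences

Put $L=\ln(9\kappa)$.

**Proposition 1** *In every dimension,*

$$|(A^{-1})_{ij}|\le4\|A^{-1}\|\,e^{-\|x_i-x_j\|/(2\sqrt L)},\qquad |u_i|\le5\kappa\,e^{-\|x_i-x\|/(2\sqrt L)}. \tag{2.1}$$

**Proof.** Translate so that $x=0$. Let $\lambda=\|A^{-1}\|^{-1}$ and $\mu=1/(2\sqrt L)$. Fix a unit vector $v\in\mathbf R^N$ and let $D=\operatorname{diag}(e^{\mu v\cdot x_j})$.

Let $\xi$ be a standard Gaussian vector in $\mathbf R^N$ and put $\xi_1=\xi\cdot v$. For all $y\in\mathbf R^N$,

$$\mathbf E\,e^{\mathbf i\xi\cdot y-\mathbf i\mu\xi_1}=e^{-\mu^2/2}e^{\mu v\cdot y}e^{-\|y\|^2/2},\qquad 
\mathbf E\,e^{\mathbf i\xi\cdot y+\xi_1^2/4}=\sqrt2\,e^{-(v\cdot y)^2/2}e^{-\|y\|^2/2}. \tag{2.2}$$

For a unit vector $c\in\mathbf R^M$ define $P=\sum_jc_je^{\mathbf i\xi\cdot x_j}$. Then $\mathbf E|P|^2=c^TAc\ge\lambda$. Applying (2.2) with $y=x_j-x_l$ gives

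$$c^TDAD^{-1}c=e^{\mu^2/2}\,\mathbf E\big[|P|^2\cos(\mu\xi_1)\big]$$

and

$$\mathbf E\big[|P|^2e^{\xi_1^2/4}\big]\le\sqrt2\sum_{j,l}|c_j||c_l|A_{jl}\le\sqrt2\,\kappa\lambda .$$

We also have

$$\cos(\mu\xi_1)\ge\tfrac12-\tfrac32e^{\xi_1^2/4-L}.$$

Indeed, the left side exceeds $1/2$ when $|\xi_1|\le2\sqrt L$, and otherwise the right side is at most $-1$. Therefore

$$c^TDAD^{-1}c\ge\frac\lambda2-\frac32\cdot\frac{\sqrt2\,\kappa\lambda}{9\kappa}\ge\frac\lambda4,$$

which implies $\|DA^{-1}D^{-1}\|\le4/\lambda$. Choosing $v$ in the direction of $x_i-x_j$ proves the first bound.

Next, $D\varphi(0)=e^{\mu^2/2}\varphi(\mu v)$. By (1.2), $\|\varphi(y)\|^2\le\|A\|$ for every $y$. Since $\|A\|\ge1$ and $\mu^2/2\le1/16$,

$$\|Du\|=\|DA^{-1}D^{-1}\,D\varphi(0)\|\le4e^{\mu^2/2}\|A\|^{1/2}/\lambda\le5\kappa.$$

Choosing $v$ in the direction of $x_i$ proves the second bound. □

We also need to know that well-conditioned samples cannot be dense. This is a form of the familiar conflict between density and conditioning [15].

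**Proposition 2** *For every integer $j\ge1$, a ball of radius $2j\sqrt L$ contains at most $n_j:=2(20jL)^N$ samples.*

**Proof.** First suppose that $n$ samples lie in a ball of radius $\sqrt L$, which we center at the origin. In each of their coherent states, the total photon number $|\nu|$ is Poisson with mean at most $L$. It exceeds $3L$ with probability at most $e^{(e-1)L-3L}\le1/(2\kappa)$.

Split the Gram matrix of these states as $G_1+G_2$, according to whether $|\nu|\le3L$ or not. Both parts are positive semidefinite, $\operatorname{rank}G_1\le(4L)^N$, and $\operatorname{Tr}G_2\le n/(2\kappa)$. On the null space of $G_1$, the quadratic form of $G_2$ is at least $1/\kappa$. Hence $(n-(4L)^N)/\kappa\le n/(2\kappa)$, that is, $n\le2(4L)^N$.

By the usual volume argument, a ball of radius $2j\sqrt L$ is covered by at most $(1+4j)^N\le(5j)^N$ balls of radius $\sqrt L$. □

### 2.2 The quantum algorithm

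Let $t=\lceil C_0N^2\ln(\kappa/\epsilon)\rceil$, where $C_0$ is a large absolute constant.

**Step 1.** Find the set $B$ of all samples within distance $2t\sqrt L$ of $x$. Since $|B|\le n_t$, Grover search does this with $O(\sqrt{Mn_t})$ queries [16].

**Step 2.** Train a network $f_B$ on $B$ classically, and output $f_B(x)$ to precision $\epsilon/2$.

The vector $f_B$ lies in the span of the $\psi_{x_i}$, so $f_B(x)=\langle f_B,g\rangle=\sum_iu_if_B(x_i)$. Subtracting this from (1.1) gives

$$f(x)-f_B(x)=\sum_{i\notin B}u_i\,\big(r_i-f_B(x_i)\big).$$

By (1.3), $|f_B|\le\sqrt{\kappa n_t}$ everywhere. Also $n_{j+1}\le e^{1/2}n_j$ for $j\ge2N$. Grouping the samples into shells and using propositions 1 and 2, we get

$$|f(x)-f_B(x)|\le5\kappa\,(1+\sqrt{\kappa n_t})\sum_{j\ge t}n_{j+1}e^{-j}\le50(\kappa n_t)^{3/2}e^{-t}.$$

Here $\ln n_t=\ln2+N\ln(20tL)$ and $L\le2\ln(\kappa/\epsilon)$, so the error is at most $\epsilon/2$ when $C_0$ is large enough. Write

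$$\Lambda=\ln\kappa\,\ln(\kappa/\epsilon).$$

Since $L\le5\ln\kappa$, there is an absolute constant $C_1$ such that, for all $N$,

$$Q\le\sqrt M\,(C_1N)^N\Lambda^{N/2}. \tag{2.3}$$

### 2.3 A matching lower bound

Let $\chi_i=\sum_j(A^{-1})_{ij}\psi_{x_j}$. This network equals $1$ at $x_i$, vanishes at the other samples, and satisfies $\chi_i(x)=u_i$.

The network $f-w_i\chi_i/(A^{-1})_{ii}$ gives weight zero to $x_i$ and fits all the other samples. It is therefore the network trained without sample $i$, as in the leave-one-out formula of [17]. So deleting sample $i$ changes the prediction by

$$\delta_i=\frac{|u_iw_i|}{(A^{-1})_{ii}}. \tag{2.4}$$

We form the *product* of training sets by taking the Cartesian product of the points, multiplying the labels, and concatenating the test points. Then $A$, $u$ and $w$ are tensor products. Hence both the condition number and the quantities (2.4) are multiplicative.

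**Proposition 3** *Suppose a training set in $\mathbf R^N$ has at most $M/2$ samples and condition number less than $\kappa$. If $n$ of its samples satisfy $\delta_i>2\epsilon$, then $Q(M,N,\kappa,\epsilon)=\Omega(\sqrt{nM})$.*

**Proof.** Give each of the $M$ memory positions its own dummy point, with label $1$. Let $\mathcal A$ consist of all placements of the training set in distinct positions, with the dummies in the remaining positions. Define $\mathcal B$ in the same way, with one of the $n$ distinguished samples missing.

Move the dummies far from each other, from the training set and from $x$. In the limit they add an identity block to $A$, and they change neither the condition number nor the prediction. So at a large finite separation all these inputs are admissible, and an $\epsilon$-accurate prediction distinguishes $\mathcal A$ from $\mathcal B$.

Relate $a\in\mathcal A$ to $b\in\mathcal B$ if they differ in exactly one position. Each $a$ has $n$ partners and each $b$ has at least $M/2$. An input and a position determine at most one partner. The claim follows from fact 1 in appendix A. □

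A single sample placed at $x$ with label $1$ has $\delta_i=1$. Hence $Q=\Omega(\sqrt M)$ always. This instance is unstructured search, so it also shows that every classical randomized algorithm needs $\Omega(M)$ queries.

Now take the points $h,2h,\dots,mh$ on a line, with labels $(-1)^j$ and test point $0$. Put $q=e^{-h^2}$ and $z=e^{hy}$. A network with weights $c_l$ has the form $e^{-y^2/2}\sum_{l=1}^mc_lq^{l^2/2}z^l$. Lagrange interpolation in $z$ gives

$$\chi_j(y)=e^{-y^2/2}\,q^{j-j^2/2}\,z\prod_{l\ne j}\frac{z-q^{-l}}{q^{-j}-q^{-l}}. \tag{2.5}$$

The product has positive roots, so its coefficients alternate in sign. Thus $(A^{-1})_{jl}$ has sign $(-1)^{j+l}$, and our choice of labels gives $|w_j|\ge(A^{-1})_{jj}$. Evaluating (2.5) at $y=0$ yields a classical $q$-binomial coefficient:

$$\delta_j\ge|u_j|=q^{j/2}\prod_{l=1}^j\frac{1-q^{m-j+l}}{1-q^l}. \tag{2.6}$$

Every factor in this product is at least $1$. Let $d=\lfloor h^{-2}\rfloor$, and call $j$ *inner* if $d<j\le m-d$. For inner $j$, each factor with $l\le d$ is at least $1+q^l\ge1+1/e>e^{0.3}$. Therefore

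$$\delta_j\ge\exp\big(0.3h^{-2}-0.3-mh^2/2\big)\qquad\text{for inner }j. \tag{2.7}$$

The eigenvalues of $A$ lie in the range of the symbol $\sum_{l\in\mathbf Z}e^{-l^2h^2/2+\mathbf il\omega}$. The symbol is at most $1+\sqrt{2\pi}/h$, and by Poisson summation it is at least $(\sqrt{2\pi}/h)e^{-\pi^2/(2h^2)}$. For $h\ge2$ it is also within $3e^{-h^2/2}$ of $1$. Hence, for all $h$ and $m$, the condition number is less than $e^{C_2/h^2}$ with an absolute constant $C_2\ge1$.

Take the $N$-fold product of this training set, with

$$h^2=\frac{C_2N}{\ln\kappa},\qquad c=\frac{0.3}{C_2},\qquad m=\Big\lfloor\frac{c\ln(\kappa/\epsilon)}{Nh^2}\Big\rfloor=\Big\lfloor\frac{c\Lambda}{C_2N^2}\Big\rfloor .$$

It has at most $\Lambda^N$ samples and condition number less than $\kappa$. By (2.7), a sample whose coordinates are all inner satisfies

$$\delta/\epsilon\ge\exp\big(\tfrac c2\ln(\kappa/\epsilon)-0.3N\big).$$

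If $\kappa/\epsilon$ exceeds a constant depending on $N$, then this ratio exceeds $2$ and $m\ge\max\{1,4d\}$. There are then at least $(m/2)^N$ such samples, and proposition 3 gives $Q=\Omega(\sqrt{M\Lambda^N})$ whenever $\Lambda^N\le M/2$. For smaller $\kappa/\epsilon$, the same bound follows from $Q=\Omega(\sqrt M)$.

If $\Lambda^N>M/2$, decrease $\kappa$ and increase $\epsilon$ until $\Lambda^N=M/2$. This only makes the problem easier, and it is possible unless $M$ is bounded in terms of $N$. It gives $Q=\Omega(M)$. Together with (2.3) and the trivial bound $Q\le M$, this proves the following.

**Theorem 1** *Fix the dimension $N$. For all $M$, all $\kappa\ge2$ and all $0<\epsilon\le1/3$,*

$$Q(M,N,\kappa,\epsilon)=\Theta\Big(\min\big\{M,\ \sqrt M\,[\ln\kappa\,\ln(\kappa/\epsilon)]^{N/2}\big\}\Big), \tag{2.8}$$

*with constants depending only on $N$. The lower bound holds for labels $\pm1$.*

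This algorithm is also efficient in time. For fixed $N$ it uses $\sqrt M$ times a polynomial in $\log(M\kappa/\epsilon)$ and the word length. So the speedup over classical algorithms remains nearly quadratic when $\kappa$ and $1/\epsilon$ are arbitrary powers of $M$.

**Remark 1** The length scale in proposition 1 is optimal up to a constant. For $N=1$, equation (2.6) gives $|u_j|\ge e^{-h|x_j|/2}$ with $h=\Theta(1/\sqrt{\ln\kappa})$, at arbitrarily large distances $|x_j|$.

## 3 Prediction in high dimension

### 3.1 Coherent states of the trained network

Write $U=\sqrt\kappa$ and $W=\kappa\sqrt M$ for the bounds on $\|u\|$ and $\|w\|$ in (1.3). For an admissible input $a$, let $\psi_{a,i}$ be the coherent state of its $i$-th point. Let $f_a,g_a$ be the vectors of section 1.2, and let $p_a=\langle f_a,g_a\rangle$ be the prediction.

We first solve a threshold problem. Given $\tau$ and $\Delta>0$, we distinguish

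$$\mathcal A=\{a:p_a\ge\tau+\Delta/2\}\qquad\text{from}\qquad\mathcal B=\{b:p_b\le\tau-\Delta/2\}.$$

By fact 2 in appendix A, it suffices to bound the norm $\gamma$ of the all-ones matrix $J$ on $\mathcal A\times\mathcal B$.

Call a family of vectors $(F_a)$ *consistent* if

$$a_i=b_i\quad\Longrightarrow\quad\langle\psi_{a,i},F_a-F_b\rangle=0. \tag{3.1}$$

Both $(f_a)$ and $(g_a)$ are consistent. Indeed, their inner products with $\psi_{x_i}$ are $r_i$ and $k(x_i,x)$, which depend only on the $i$-th sample. For $s>0$ define the matrix

$$K^F_s(a,b)=\exp\big(-s^2\|F_a-F_b\|^2/2\big).$$

**Proposition 4** *Let $(F_a)$ be consistent. For every input $a$, let $G_a=\sum_ic_{a,i}\psi_{a,i}$ with $\sum_ic_{a,i}^2\le R^2$. Then the matrix*

$$Z(a,b)=\langle G_a,F_a-F_b\rangle\,K_s^F(a,b)$$

*satisfies $\gamma(Z)\le R\sqrt M/s$. The same holds with $G_b$ in place of $G_a$.*

**Proof.** There are finitely many inputs, so all the vectors lie in a finite-dimensional real space. Let $\Psi$ be the coherent state map (1.2) of this space, so that

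$$\langle\Psi(y),\Psi(y')\rangle=e^{-\|y-y'\|^2/2}.$$

Differentiate this identity in a direction $v$, first in $y$ and then also in $y'$ at $y'=y$. This gives

$$\langle\partial_v\Psi(y),\Psi(y')\rangle=-\langle v,y-y'\rangle e^{-\|y-y'\|^2/2},\qquad \|\partial_v\Psi(y)\|=\|v\|. \tag{3.2}$$

In particular, the norm of the derivative does not depend on $y$. Set

$$\zeta_{a,i}=-\frac{c_{a,i}}{s}\,(\partial_{\psi_{a,i}}\Psi)(sF_a),\qquad \eta_{b,i}=\Psi(sF_b).$$

By (3.2),

$$\langle\zeta_{a,i},\eta_{b,i}\rangle=c_{a,i}\langle\psi_{a,i},F_a-F_b\rangle K_s^F(a,b).$$

These terms sum to $Z(a,b)$, and by (3.1) the terms with $a_i=b_i$ vanish. Moreover, $\sum_i\|\zeta_{a,i}\|^2\le R^2/s^2$ and $\sum_i\|\eta_{b,i}\|^2=M$. This proves the first claim. The second follows by exchanging the two sides. □

For $s,t>0$, write

$$J=(J-K_s^f)+K_s^f\circ(J-K_t^g)+K_s^f\circ K_t^g, \tag{3.3}$$

where $\circ$ is the entrywise product. The entries of $K_s^f$ and $K_t^g$ are inner products of unit vectors. By (A.2), multiplying entrywise by either matrix does not increase $\gamma$.

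**Step 1.** We bound the first two terms of (3.3). We have

$$1-K_s^f(a,b)=\int_0^s\sigma\,\big(\langle f_a,f_a-f_b\rangle-\langle f_b,f_a-f_b\rangle\big)K_\sigma^f(a,b)\,d\sigma .$$

By proposition 4, the integrand has norm at most $2W\sqrt M$. The same argument applies to $g$. Hence

$$\gamma(J-K_s^f)\le2sW\sqrt M,\qquad \gamma(J-K_t^g)\le2tU\sqrt M. \tag{3.4}$$

**Step 2.** For the last term we use the identity

$$p_a-p_b=\langle f_a,g_a-g_b\rangle+\langle g_b,f_a-f_b\rangle. \tag{3.5}$$

Apply proposition 4 to the first summand with $K_t^g$, and to the second with $K_s^f$. It follows that the matrix with entries $(p_a-p_b)K_s^f(a,b)K_t^g(a,b)$ has norm at most $\sqrt M\,(W/t+U/s)$.

To remove the factor $p_a-p_b$, note that

$$\frac1{p_a-p_b}=\int_0^\infty e^{-y(p_a-\tau)}\,e^{-y(\tau-p_b)}\,dy.$$

This is an inner product of two functions, each of $L^2$ norm at most $\Delta^{-1/2}$. By (A.2),

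$$\gamma(K_s^f\circ K_t^g)\le\frac{\sqrt M}{\Delta}\Big(\frac Wt+\frac Us\Big). \tag{3.6}$$

**Step 3.** Choose $s=\sqrt{U/(W\Delta)}$ and $t=\sqrt{W/(U\Delta)}$. Then (3.3), (3.4) and (3.6) give

$$\gamma(J)\le6\sqrt{MUW/\Delta}.$$

So the threshold problem takes $O(\sqrt{MUW/\Delta})$ queries.

**Step 4.** Start from the interval $[-\sqrt{\kappa M},\sqrt{\kappa M}]$, which contains the prediction. Run the threshold test whose gap is the middle third of the current interval, and discard the outer third that it excludes. Either answer is acceptable if the prediction lies in the gap. Stop when the length is at most $\epsilon$.

The $j$-th test from the end has gap $\Theta((3/2)^j\epsilon)$. Repeat it $O(j)$ times to reduce its error probability to $2^{-j}/3$. The total error probability is at most $1/3$. Since $\sum_jj(2/3)^{j/2}$ converges, the total number of queries is $O(\sqrt{MUW/\epsilon})$. Substituting $U$ and $W$ gives the following.

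**Theorem 2** *In every dimension $N$,*

$$Q(M,N,\kappa,\epsilon)=O\big(\kappa^{3/4}M^{3/4}\epsilon^{-1/2}\big), \tag{3.7}$$

*with an absolute constant.*

**Remark 2** The proof uses only that $k(x,y)$ is an inner product of real unit vectors. It therefore applies to every real positive definite kernel with $k(x,x)=1$. If better bounds $\|u\|\le U$ and $\|w\|\le W$ are promised, the cost is $O(\sqrt{MUW/\epsilon})$. We claim no bound on the number of gates between queries.

### 3.2 The lower bound

Let $0<\theta\le1/2$. In dimension $O(\theta^{-2}\log M)$ there are $M$ unit vectors whose pairwise inner products are at most $\theta$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

For $n\le M$, let $Y_n$ consist of $n$ of these vectors, scaled to the length $\rho$ given by $e^{-(1-\theta)\rho^2}=1/(100n)$. The kernel matrix $G_n$ of $Y_n$ has off-diagonal row sums at most $1/100$. By the Neumann series, $G_n^{-1}-I$ has absolute row sums at most $1/99$. Every $y\in Y_n$ has the same kernel value $\alpha_n=k(0,y)=e^{-\rho^2/2}$ with the origin, and

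$$\tfrac1{100}\,n^{-1/2-\theta}\le\alpha_n\le\tfrac1{10}\,n^{-1/2}. \tag{3.8}$$

We take the product of three training sets.

(1). The first is $Y_n$, with labels $1$ and test point $0$. Its condition number is at most $1.01/0.99$. Here $w=G_n^{-1}\mathbf 1$ and $u=\alpha_nw$. By (2.4), every sample has $\delta\ge\alpha_n/2$.

(2). The second is $Y_m$ with labels $1$, together with the origin with label $-1$. The test point is $0$. We have $\|A-I\|\le0.01+\alpha_m\sqrt m\le0.11$, so the condition number is at most $1.11/0.89$. Deleting the origin changes the prediction from $-1$ to $\alpha_m\mathbf 1^TG_m^{-1}\mathbf 1$. So the origin has $\delta\ge m\alpha_m/2$.

(3). The third consists of the real points $0$ and $-h$, where $h=4/\sqrt\kappa$, with labels $1$ and $-1$. The test point is $1$. The condition number is $\coth(h^2/4)\le1+\kappa/4$. By (2.4), the sample $0$ has

$$\delta=(1+e^{-h^2/2})\,e^{-1/2}\,\frac{1-e^{-h-h^2}}{1-e^{-h^2}}\ge e^{-1/2}\,\frac{1-e^{-h}}{h^2}=\Omega(\sqrt\kappa).$$

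Let $1\le n\le M/8$ and $m=\lfloor M/(8n)\rfloor$. The product has $2n(m+1)\le M/2$ samples, and its condition number is at most $1.3(1+\kappa/4)<\kappa$. By multiplicativity and (3.8), each of the $n$ samples $(y,0,0)$ with $y\in Y_n$ has

$$\delta=\Omega\big(\sqrt\kappa\;m\,(nm)^{-1/2-\theta}\big)=\Omega\big(\sqrt\kappa\,M^{1/2-\theta}/n\big).$$

This exceeds $2\epsilon$ for

$$n=\big\lfloor\min\{M/8,\ c'\sqrt\kappa\,M^{1/2-\theta}/\epsilon\}\big\rfloor,$$

where $c'$ is a small absolute constant. If $n\ge1$ we apply proposition 3, and otherwise we use $Q=\Omega(\sqrt M)$. We have proved the following.

**Theorem 3** *There is an absolute constant $C$ such that, for $0<\theta\le1/2$ and $N\ge C\theta^{-2}\ln M$,*

$$Q(M,N,\kappa,\epsilon)=\Omega\big(\min\{M,\ \kappa^{1/4}M^{3/4-\theta/2}\epsilon^{-1/2}\}\big). \tag{3.9}$$

*The implied constant is absolute, and the bound holds for labels $\pm1$.*

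Take $\theta=1/\ln M$, so that $M^\theta=e$. For every fixed $\kappa\ge2$ and every $N\ge C\ln^3M$, theorems 2 and 3 give

$$Q=\Theta\big(\min\{M,\ M^{3/4}/\sqrt\epsilon\}\big). \tag{3.10}$$

In the same dimensions, $\kappa\ge M$ forces $Q=\Theta(M)$. So the polylogarithmic dependence on $\kappa$ in theorem 1 cannot extend to high dimension.

**Remark 3** For fixed $\kappa$ and $\epsilon$, the change of exponent takes place near dimension $\log M$. By (2.3), $Q=M^{1/2+o(1)}$ when $N=o(\log M/\log\log M)$. By (3.9), the exponent comes arbitrarily close to $3/4$ when $N$ is a large constant multiple of $\log M$.

## 4 Conclusions

For Gaussian RBF networks centered at their samples, with bounded labels and unsorted data, a classical prediction needs $\Theta(M)$ queries in the worst case. At fixed condition number and precision, the optimal quantum cost is $\Theta(\sqrt M)$ in fixed dimension and $\Theta(M^{3/4})$ in unrestricted dimension. In fixed dimension we also found the exact order of the dependence on $\kappa$ and $\epsilon$, which is polylogarithmic. Neither optimal algorithm prepares the quantum state of the weight vector.

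Three questions remain open. In high dimension, the exponent of $\kappa$ in (1.5) is only located between $1/4$ and $3/4$. We do not know whether the query bound of theorem 2 can be matched in running time. Finally, we have not treated networks whose centers are chosen by $K$-means.

## Appendix A: Brief overview of the adversary method

Let $\mathcal A$ and $\mathcal B$ be disjoint nonempty sets of strings of length $M$ over a finite alphabet. The task is to decide, with error probability at most $1/3$, which of the two sets contains the input. (If either set is empty, no query is needed.)

**Fact 1** [18] *Suppose a relation between $\mathcal A$ and $\mathcal B$ gives every $a\in\mathcal A$ at least $n$ partners and every $b\in\mathcal B$ at least $n'$ partners. Suppose also that, for every string and every position, at most one partner differs from the string in that position. Then the task needs $\Omega(\sqrt{nn'})$ quantum queries.*

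For a real matrix $Z$ indexed by $\mathcal A\times\mathcal B$, consider all families of vectors such that

$$Z(a,b)=\sum_{i:\,a_i\ne b_i}\langle\zeta_{a,i},\eta_{b,i}\rangle. \tag{A.1}$$

Let $\gamma(Z)$ be the infimum, over these families, of

$$\Big(\max_a\sum_i\|\zeta_{a,i}\|^2\Big)^{1/2}\Big(\max_b\sum_i\|\eta_{b,i}\|^2\Big)^{1/2}.$$

This is the filtered $\gamma_2$ norm of [20]. The triangle inequality follows by balancing the two factors and taking direct sums. It extends to integrals because the space of matrices is finite-dimensional. If $Z'(a,b)=\langle y_a,y'_b\rangle$, then taking tensor products in (A.1) gives

$$\gamma(Z\circ Z')\le\gamma(Z)\,\max_a\|y_a\|\,\max_b\|y'_b\|. \tag{A.2}$$

**Fact 2** [19, 20] *Let $J$ be the all-ones matrix on $\mathcal A\times\mathcal B$. The task can be solved with $O(\gamma(J))$ quantum queries, where the constant does not depend on the alphabet.*
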